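\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,times}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}

\title{Slow rates of approximation of U-statistics and V-statistics\\ by Gaussian polynomials of any fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every small $\eta>0$, we construct degree-two U- and V-statistics of $n$ i.i.d.\ random vectors that, for large $n$, are at Kolmogorov distance at least $n^{-1/12-\eta}$ from every Gaussian polynomial of any fixed degree, whatever its coefficients and its number of variables. The kernels and the data law depend on $n$, and third moments are uniformly bounded. The bound also holds for ratios, maxima, mixtures and Edgeworth corrections of bounded complexity. In a second example, the best approximation by a quadratic form of Gaussians has error $\Theta(n^{-1/12})$. Huang and Orbanz \cite{HO} obtained this rate for the moment-matched quadratic form. The main tool is a dimension-free bound on finite differences, of every order, of the distribution function of a Gaussian polynomial.
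\end{abstract}

\section{Introduction}

Given symmetric kernels $k_u,k_v$ and i.i.d.\ random vectors $X=(X_i)_{i\le n}$, the associated U- and V-statistics of degree two are
\[
u_n(X)\coloneqq\frac1{n(n-1)}\sum_{i\ne j}k_u(X_i,X_j)
\qquad\text{and}\qquad
v_n(X)\coloneqq\frac1{n^2}\sum_{i,j}k_v(X_i,X_j)\;.
\]
In high-dimensional and kernel-based testing \cite{CQ,Gretton}, the kernel and the data law may change with $n$. One then needs approximations whose error is controlled by moments alone.

The usual approximation is a quadratic form of Gaussians, obtained by matching means and covariances \cite{Serfling}. For a fixed law and a fixed degenerate kernel with a third moment, Liu, Liu, Shao, Shi and Xu \cite{LLSSX} show that its sharp rate is $n^{-1/6}$, $n^{-1/3}$ or $n^{-1/2}$, according to whether the spectral rank is one, two or larger. Bounds that allow the kernel to vary are slower. Yanushkevichiene \cite{Yan} obtains $O(n^{-1/12})$ in terms of the largest eigenvalue and moments of order $18/5$, and Huang, Liu, Duncan and Gandy \cite{HLDG} obtain $O(n^{-1/14})$ in terms of third moments. Building on Senatov \cite{Senatov} and on Huang, Austern and Orbanz \cite{HAO}, Huang and Orbanz \cite{HO} give examples with bounded $\nu$-th moments, $\nu\in(2,3]$, in which the error has order $n^{-(\nu-2)/(4\nu)}$.

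These lower bounds concern one prescribed approximation. They leave open whether other coefficients would do better, or whether the rate could be repaired by adding terms of higher degree or Edgeworth corrections. We show that no such change of bounded complexity improves the exponent.

To make this precise, let $\cG(D,M)$ be the class of all functions
\begin{equation}\label{eq:class}
G(t)=\E\big[\,w(Z)\,\one\{(Z,t)\in A\}\big]\;,\qquad Z\sim\cN(0,I_b)\;,
\end{equation}
where
\begin{itemize}[itemsep=0pt]
\item the dimension $b\in\N$ is arbitrary,
\item $w$ is a polynomial of degree at most $D$ with $\E[w(Z)^2]\le M^2$, and
\item $A\subset\R^b\times\R$ is a Boolean combination of sets $\{P_1>0\},\ldots,\{P_D>0\}$, for polynomials $P_i(z,t)$ of degree at most $D$ with arbitrary coefficients.
\end{itemize}
Write $F_T$ for the distribution function of a random variable $T$. If $p$ is a polynomial of degree at most $D$, then $F_{p(Z)}\in\cG(D,1)$: take $w=1$ and $A=\{p(z)\le t\}$.

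\begin{theorem}\label{thm:main}
Fix $\nu>2$ and $\eta\in[0,\frac1{2\nu})$. Let $k_u$, $k_v$ and $X$ be the $n$-dependent kernels and data of Section~\ref{sec:construction}, for which $\E|X_1|^\nu$ is bounded uniformly in $n$. Let $T_n$ be either $n\,v_n(X)$ or $1+\sqrt{n(n-1)}\,u_n(X)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\xi\sim\cN(0,1)$ and $\chi_1^2$ be independent, and let $\sigma_n^2$ be the variance of the first coordinate of $X_1$. There is a constant $C$ such that, for all $n\ge2$,
\[
\big\|F_{T_n}-F_{\sigma_n\xi+\chi_1^2}\big\|_\infty\;\le\;C\,n^{-\frac{\nu-2}{4\nu}}\;.
\]
\item If $\eta=0$, there are $c>0$ and $N\in\N$, depending only on $\nu$, such that for all $n\ge N$ and every polynomial $Q$ of degree at most two in any number of Gaussians,
\[
\|F_{T_n}-F_Q\|_\infty\;\ge\;c\,n^{-\frac{\nu-2}{4\nu}}\;.
\]
\item If $\eta>0$, then for every $D\in\N$ there is $N=N(\nu,\eta,D)$ such that, for all $n\ge N$,
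\[
\inf_{G\in\cG(D,\,n^D)}\|F_{T_n}-G\|_\infty\;\ge\;n^{-\frac{\nu-2}{4\nu}-\eta}\;.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
(i) The exponent $\frac{\nu-2}{4\nu}$ equals $\frac1{12}$ at $\nu=3$. The example does not depend on $D$, and the approximation may be chosen with full knowledge of the law of $T_n$. (ii) For suitable fixed $D$, the class $\cG(D,n^D)$ contains the distribution functions of ratios, maxima and mixtures of boundedly many Gaussian polynomials of bounded degree. It also contains the Hermite-polynomial Edgeworth expansions of fixed order for $n^{-1/2}\sum_iX_i$, integrated over sublevel sets of such a polynomial. (iii) By P\'olya's theorem, the lower bounds extend to continuous laws that are weak limits of the admissible laws. This covers infinite weighted sums of chi-squares. (iv) The proof gives no explicit value of $N(\nu,\eta,D)$. We do not know whether the factor $n^{-\eta}$ can be replaced by a constant for polynomials of degree three or more.
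\end{remark}

The obstruction behind (iii) is the number of singularities. The density of our V-statistic has about $n^{\eta/2}$ nearby singularities of comparable strength. In contrast, we prove that at any scale, a function in $\cG(D,1)$ is rough at level $\epsilon$ in few places: their number is at most an arbitrarily small power of $1/\epsilon$, if roughness is measured by differences of high enough order (Theorem~\ref{thm:sparse}). For a bounded number of Gaussians this follows from o-minimality. The difficulty is to make it independent of $b$, since a polynomial of degree $D$ in $b$ variables can have $(D-1)^b$ critical values.

Our proof of Theorem~\ref{thm:sparse} rests on a decomposition lemma of Kane \cite{Kane}, and adapts the descent by which he derives his structure theorem. That theorem expresses a Gaussian polynomial, up to a small error, through boundedly many polynomials whose joint law does not concentrate on small boxes. We need, and prove, a version in which their joint law is smooth. We then use a covering argument along a curve, in the spirit of Yomdin's quantitative Sard theorem \cite{YC}. Section~\ref{sec:construction} describes the example, Section~\ref{sec:sparse} states Theorem~\ref{thm:sparse} and the results it relies on, and Section~\ref{sec:proofs} contains the proofs.

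\section{Construction of the kernels and the data}\label{sec:construction}

We keep the kernels of \cite{HO} and change only the data law. For $x,y\in\R^2$, let
\[
k_v(x,y)\coloneqq\frac{x_1+y_1}{2\sqrt n}+x_2y_2\;,\qquad
k_u(x,y)\coloneqq\frac{x_1+y_1}{2\sqrt{n-1}}+\sqrt{\frac{n-1}n}\;x_2y_2\;.
\]
Set $\lambda_n\coloneqq n^\eta$. Take independent variables $B_i\sim\text{Bernoulli}(\lambda_n/n)$ and $\xi_i\sim\cN(0,1)$, and define
\[
X_i\coloneqq\Big(\,(n/\lambda_n)^{1/\nu}\,(B_i-\lambda_n/n)\;,\;\xi_i\,\Big)\;.
\]
These vectors are centred, and $\E|X_{11}|^\nu\le(n/\lambda_n)\Var[B_1]\le1$. Write
\[
a_n\coloneqq n^{-\frac{\nu-2}{2\nu}}\lambda_n^{-1/\nu}\;,\qquad
S_n\coloneqq\frac1{\sqrt n}\sum_{i=1}^nX_{i1}=a_n\Big(\sum_{i=1}^nB_i-\lambda_n\Big)\;,\qquad
\zeta\coloneqq\frac1{\sqrt n}\sum_{i=1}^n\xi_i\;.
\]
Then $\zeta\sim\cN(0,1)$ is independent of $S_n$, we have $\Var[S_n]=\sigma_n^2$, and
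\begin{equation}\label{eq:stats}
n\,v_n(X)=S_n+\zeta^2\;,\qquad
\sqrt{n(n-1)}\,u_n(X)=S_n+\zeta^2-\frac1n\sum_{i=1}^n\xi_i^2\;.
\end{equation}
Each atom of $S_n$ carries a copy of the singularity of the $\chi_1^2$ density. The atoms are $a_n$ apart, and about $\sqrt{\lambda_n}$ of them have mass of order $1/\sqrt{\lambda_n}$. In \cite{HO}, the expected number of large observations is bounded, which corresponds to $\eta=0$.

The same data also strengthen the lower bound of \cite{HAO} for polynomials of higher degree, which is $n^{-(\nu-2)/(2\nu m)}$ for the moment-matched approximation.

\begin{theorem}\label{thm:higher}
Fix $\nu>2$, $\eta\in(0,\frac1{2\nu})$, an even $m\ge2$ and $D\in\N$. For all sufficiently large $n$,
\[
\inf_{G\in\cG(D,\,n^D)}\big\|F_{S_n+\zeta^m}-G\big\|_\infty\;\ge\;n^{-\frac{\nu-2}{2\nu m}-\eta}\;.
\]
\end{theorem}

\section{Sparse roughness}\label{sec:sparse}

We measure the roughness of a function $G$ at location $t$ and scale $h>0$ by the $r$-th difference
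\[
\Delta_h^rG(t)\coloneqq\sum_{i=0}^r(-1)^{r-i}\binom ri\,G(t+ih)\;.
\]

\begin{theorem}\label{thm:sparse}
For $D,r\in\N$ and $\alpha>1/r$, there is a constant $C=C(D,r,\alpha)$ such that, for all $h,M>0$ and $G\in\cG(D,M)$,
\[
\int_\R|\Delta_h^rG(t)|^\alpha\,dt\;\le\;C\,M^\alpha\,h\;.
\]
\end{theorem}

\begin{remark}
(i) The bound fails for every $\alpha<1/r$, since for the standard normal distribution function the integral has order $h^{r\alpha}$ as $h\to0$. (ii) The density of a non-constant Gaussian polynomial of degree $D$ lies in the Nikolskii--Besov class $B^{1/D}_{1,\infty}$, with dimension-free bounds; see Bogachev, Kosov and Zelenov \cite{BKZ}, and Kosov and Zhukova \cite{KZ} for extensions. The order $1/D$ is limited by the worst single singularity. Theorem~\ref{thm:sparse} gives smoothness of arbitrarily high order $1/\alpha$ in $L_\alpha$. For small $\alpha$, this controls how many singularities there are.
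\end{remark}

The proof uses three known results. For a polynomial $f$ on $\R^b$, write $\|f\|\coloneqq(\E[f(Z)^2])^{1/2}$. Let $\cH_j$ be the span of the Hermite polynomials of total degree $j$, and $\pi_j$ the orthogonal projection onto it. No constant in the first two facts depends on $b$.

\begin{fact}[Carbery--Wright \cite{CW} and hypercontractivity \cite{Janson}]\label{fact:CW}
There is an absolute constant $C$ such that, for every polynomial $f\ne0$ of degree at most $D$, every $x>0$ and every $p\ge2$,
\[
\P\big(|f(Z)|\le x\|f\|\big)\le CD\,x^{1/D}
\qquad\text{and}\qquad
(\E|f(Z)|^p)^{1/p}\le(p-1)^{D/2}\|f\|\;.
\]
\end{fact}

\begin{fact}[Kane \cite{Kane}, Proposition 11 of the arXiv version]\label{fact:Kane}
For $j\ge2$ and $c,N>0$, there is $C=C(j,c,N)$ with the following property. Let $f$ have degree $j$ and $\|f\|\le1$, and suppose that $\P(|\nabla f(Z)|<x)>x^N$ for some $x\in(0,1)$. Then there are at most $C$ pairs of polynomials $g_i,g_i'$, of degrees less than $j$ and with $\deg g_i+\deg g_i'=j$, such that
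\[
\|g_i\|\,\|g_i'\|\le Cx^{-c}
\qquad\text{and}\qquad
\Big\|\pi_j\Big(f-\sum\nolimits_ig_ig_i'\Big)\Big\|\le Cx^{1-c}\;.
\]
\end{fact}

Below, \emph{definable} refers to the o-minimal structure $\R_{\rm an,exp}$ \cite{vdDM}. It contains all semialgebraic sets and is closed under first-order definitions. A \emph{definable family} of functions is one that is jointly definable in its arguments and a finite-dimensional parameter.

\begin{fact}[\cite{CLR,CM} for (a), and \cite{vdD} for (b) and (c)]\label{fact:omin}
\leavevmode
\begin{enumerate}[label={\rm(\alph*)},itemsep=0pt]
\item If $\psi(x,y)$ is semialgebraic and integrable in $y$ for every $x$, then $x\mapsto\int\psi(x,y)\,dy$ is definable.
\item Every definable family of non-empty sets admits a definable choice function.
\item For a definable family of functions $\R\to\R$ and $r\in\N$, there is a constant $C$ such that each member is $C^r$ and weakly monotone on every component of the complement of some set of at most $C$ points.
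\end{enumerate}
\end{fact}

Theorem~\ref{thm:sparse} turns into a criterion for lower bounds.

\begin{corollary}\label{cor:criterion}
For $D,r\in\N$, there is $C=C(D,r)$ with the following property. If a distribution function $F$ and numbers $h,\delta,M>0$ satisfy
\[
\Leb\{t:|\Delta_h^rF(t)|\ge\delta\}\;>\;C\,h\,(M/\delta)^{2/r}\;,
\]
then $\|F-G\|_\infty\ge2^{-r-1}\delta$ for every $G\in\cG(D,M)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:criterion}]
Otherwise $|\Delta_h^rG|\ge\delta/2$ on the set above. This contradicts Markov's inequality and Theorem~\ref{thm:sparse} with $\alpha=2/r$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We use four lemmas. The first two concern the example. Write $W_1$ for the Wasserstein distance of order one between the laws of two random variables.

\begin{lemma}\label{lem:holder}
If $S$ and $S'$ are each independent of $\zeta\sim\cN(0,1)$, then
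\[
\|F_{S+\zeta^2}-F_{S'+\zeta^2}\|_\infty\le W_1(S,S')^{1/2}\;.
\]
Moreover, the distribution functions of $n\,v_n(X)$ and $1+\sqrt{n(n-1)}\,u_n(X)$ differ by at most $Cn^{-1/4}$, for an absolute constant $C$.
\end{lemma}

\begin{lemma}\label{lem:rough}
Let $\eta\in(0,\frac1{2\nu})$, let $m\ge2$ be even, and let $r\ge2$. There are $c,\theta>0$, depending only on $m$ and $r$, such that for $h=\theta a_n$ and all large $n$,
\[
\Leb\big\{t:\big|\Delta_h^rF_{S_n+\zeta^m}(t)\big|\ge c\,a_n^{1/m}\lambda_n^{-1/2}\big\}\;\ge\;\tfrac12\,h\sqrt{\lambda_n}\;.
\]
\end{lemma}

The other two lemmas are used for Theorem~\ref{thm:sparse}, which we prove by contradiction along a sequence $\epsilon\to0$. In that setting, all polynomials and the dimension $b$ may depend on $\epsilon$. \emph{Fixed} quantities, and the constants in $O(\cdot)$, do not. A quantity is \emph{moderate} if it is $O(\epsilon^{-N})$ for some fixed $N$, and \emph{negligible} if it is $O(\epsilon^N)$ for every fixed $N$. A polynomial on $\R^b$ is moderate if its norm is.

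\begin{lemma}\label{lem:reduction}
Fix $D\in\N$ and $\beta,\gamma>0$. Along a sequence $\epsilon\to0$, let $f_i$ be a fixed number of polynomials on $\R^b$ of degree at most $D$ and norm at most $1$. Along a subsequence, there are a fixed $d\ge1$, a vector $q=(q_1,\ldots,q_d)$ of polynomials of degree at most $D$ and norm $1$, and polynomials $H_i$ on $\R^d$ of bounded degree and with moderate coefficients, such that
\[
\|f_i-H_i(q)\|=O(\epsilon^\beta)\ \text{ for all }i\;,
\qquad\text{and}\qquad
\sup_{|\omega|\ge\epsilon^{-\gamma}}\big|\E\,e^{\ii\,\omega\cdot q(Z)}\big|\ \text{ is negligible}\;.
\]
\end{lemma}

The number $d$ may be much larger than $1/\gamma$, so we cannot afford to lose a factor $\epsilon^{-\gamma d}$. This is why it matters that the next bound is linear in $\Lambda$ in every dimension. Differences act on the variable $t$.

\begin{lemma}\label{lem:curve}
Fix $d,r\in\N$, an integer $\ell\ge2$, and a definable family of functions $\R^d\times\R\to\R$. There is a constant $C$ with the following property. Suppose a member $J(x,t)$ of the family vanishes for $|x|>\Lambda$, where $\Lambda\ge1$, and is $C^\ell$ in $x$, with all partial derivatives in $x$ of orders $0,\ldots,\ell$ bounded by $1$. Then, for all $\delta\in(0,1)$,
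\[
\Leb\big\{t:\max\nolimits_x|\Delta_1^rJ(x,t)|>\delta\big\}\;\le\;C\,\Lambda\,\delta^{-1/r-1/\ell}\;.
\]
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:higher}}

Since $\frac{\nu-2}{4\nu}+\eta<\frac14$, the error $Cn^{-1/4}$ in Lemma~\ref{lem:holder} is of smaller order than every rate in Theorem~\ref{thm:main}. For (i) and (ii), it therefore suffices to treat $T_n=S_n+\zeta^2$.

\medskip\noindent\emph{Part (i).}
The Berry--Esseen theorem in $W_1$ \cite[Chapter 4]{CGS} gives
\[
W_1(S_n,\sigma_n\xi)\;\le\;C\,a_n\,\frac{\E|B_1-\lambda_n/n|^3}{\Var[B_1]}\;\le\;Ca_n\;.
\]
The claim follows from Lemma~\ref{lem:holder}, because $\sqrt{a_n}\le n^{-(\nu-2)/(4\nu)}$.

\medskip\noindent\emph{Part (ii).}
Here $\lambda_n=1$ and $\sqrt{a_n}=n^{-(\nu-2)/(4\nu)}$. If the claim fails, then along a subsequence there are Gaussian polynomials $Q_n$ of degree at most two with $\|F_{T_n}-F_{Q_n}\|_\infty=o(\sqrt{a_n})$. In particular, $Q_n\to\chi_1^2$ in law. By the Carbery--Wright inequality, tightness forces $\|Q_n\|$ to be bounded. By hypercontractivity, all moments then converge. After a rotation,
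\[
Q_n=\E[Q_n]+\sum\nolimits_i\big(\alpha_i(Z_i^2-1)+\beta_iZ_i\big)\;,\qquad|\alpha_1|=\max\nolimits_i|\alpha_i|\;.
\]
The variance $\sum_i(2\alpha_i^2+\beta_i^2)$ tends to $2$. The third central moment $\sum_i(8\alpha_i^3+6\alpha_i\beta_i^2)$ tends to $8$, and is at most $6|\alpha_1|\Var[Q_n]$. Hence $|\alpha_1|\ge1/2$ eventually. Completing the square gives $Q_n=\alpha_1(Z_1+\beta')^2+Q'$, where $Q'$ has degree at most two and is independent of $Z_1$. The first summand has density at most $|x|^{-1/2}$ at $x$.

Choose $t\in\{-a_n,0\}$ with $\|Q'-t\|\ge a_n/2$. For $\theta\in(0,1/4)$, set $I\coloneqq(t,t+\theta a_n]$. The conditional probability $\P(Q_n\in I\mid Q')$ is always at most $4\sqrt{\theta a_n}$. If $|Q'-t|>\sqrt\theta\,a_n$, then $Q'$ is at distance at least $\sqrt\theta\,a_n/2$ from $I$, and the conditional probability is at most $2\theta^{3/4}\sqrt{a_n}$. By Fact~\ref{fact:CW}, $\P(|Q'-t|\le\sqrt\theta\,a_n)\le C\theta^{1/4}$. Since also $\P(S_n=t)\ge1/4$, we obtain
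\[
\P(Q_n\in I)\le C\,\theta^{3/4}\sqrt{a_n}
\qquad\text{and}\qquad
\P(T_n\in I)\ge\tfrac14\,\P(\zeta^2\le\theta a_n)\ge c\,\theta^{1/2}\sqrt{a_n}\;,
\]
with absolute constants. For small fixed $\theta$, this contradicts the choice of $Q_n$.

\medskip\noindent\emph{Part (iii) and Theorem~\ref{thm:higher}.}
Fix an integer $r>4(D+1)/\eta$, and take $c$ and $h$ from Lemma~\ref{lem:rough}. As $\nu m>4$,
\[
\delta\coloneqq c\,a_n^{1/m}\lambda_n^{-1/2}\;\ge\;c\,n^{-\frac{\nu-2}{2\nu m}-\frac{3\eta}4}\;\ge\;c/n\;.
\]
With $M=n^D$, it follows that $(M/\delta)^{2/r}=O(n^{2(D+1)/r})=o(\sqrt{\lambda_n})$. Lemma~\ref{lem:rough} and Corollary~\ref{cor:criterion} now show that, for large $n$ and all $G\in\cG(D,n^D)$,
\[
\|F_{S_n+\zeta^m}-G\|_\infty\;\ge\;2^{-r-1}c\,n^{\eta/4}\cdot n^{-\frac{\nu-2}{2\nu m}-\eta}\;\ge\;2\,n^{-\frac{\nu-2}{2\nu m}-\eta}\;.
\]
This proves Theorem~\ref{thm:higher}. Taking $m=2$ gives (iii) for the V-statistic, and Lemma~\ref{lem:holder} then gives it for the U-statistic. \qed

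\begin{remark}
(i) Discreteness of the data is not essential. Adding independent $\cN(0,1/n)$ noise to each $X_{i1}$ gives the data a smooth density, and changes $F_{T_n}$ by $O(n^{-1/4})$ by Lemma~\ref{lem:holder}. (ii) Theorem~\ref{thm:main}(ii) does not extend to $\cG(4,n^4)$. To see this, fix $k$ and condition $Z\sim\cN(0,I_k)$ on the event
\[
E=\Big\{\sum\nolimits_i(Z_i^2-Z_i)^2+\Big(\sum\nolimits_iZ_i-1\Big)^2<\tau\Big\}\;.
\]
As $\tau\to0$, the conditional law tends to the uniform law on the standard basis. For suitable $k$, $\tau$ and $x\in\R^k$, the conditional law of $x\cdot Z$ is thus arbitrarily close in $W_1$ to the centred Poisson$(1)$ law, which is the $W_1$-limit of $S_n/a_n$ when $\eta=0$. For $\zeta$ independent of $Z$, the conditional distribution function of $a_n\,x\cdot Z+\zeta^2$ lies in $\cG(4,1/\P(E))$. By Lemma~\ref{lem:holder}, the best error over $\cG(4,n^4)$ is $o(n^{-(\nu-2)/(4\nu)})$.
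\end{remark}

\subsection{Proof of Theorem~\ref{thm:sparse}}

Rescaling $t$ and $w$, we may assume $h=M=1$. We claim that for every $\gamma>0$ there is $\epsilon_0=\epsilon_0(D,r,\gamma)>0$ such that
\begin{equation}\label{eq:weak}
\Leb\{t:|\Delta_1^rG(t)|>\epsilon\}\le\epsilon^{-1/r-7\gamma}
\qquad\text{for all }\epsilon\le\epsilon_0\text{ and }G\in\cG(D,1)\;.
\end{equation}
The left side is non-increasing in $\epsilon$ and vanishes for $\epsilon\ge2^r$. The theorem therefore follows by taking $7\gamma<\alpha-1/r$ and integrating against $\alpha\epsilon^{\alpha-1}d\epsilon$.

Suppose \eqref{eq:weak} fails for some $\gamma$ along a sequence $\epsilon\to0$, with $G$ depending on $\epsilon$. Let $V$ be the span of $w$ and of all $P_i(\cdot,t)$, for $i\le D$ and $t\in\R$. Its dimension is at most $D(D+1)+1$. Passing to a subsequence, we may assume that this dimension and the Boolean formula defining $A$ are fixed. Put $R\coloneqq\epsilon^{-\gamma}$.

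\medskip\noindent\emph{Step 1: Reduction to fixed dimension.}
Apply Lemma~\ref{lem:reduction} with $\beta=6D$ to an orthonormal basis $(f_i)$ of $V$, and extend $f_i\mapsto H_i$ to a linear map $f\mapsto H_f$ on $V$. Let
\[
Y\coloneqq q(Z)+\kappa Z'\;,
\]
where $Z'\sim\cN(0,I_d)$ is independent of $Z$ and $\kappa\in(0,1)$. The $H_i$ have bounded degree and moderate coefficients, and all moments of $q(Z)$ are bounded. Hence the $L_2$ distance between $H_i(Y)$ and $H_i(q(Z))$ is at most $\kappa$ times a moderate quantity that does not depend on $\kappa$. Taking $\kappa$ to be a large fixed power of $\epsilon$, we get
\[
\big(\E|f(Z)-H_f(Y)|^2\big)^{1/2}\le C\epsilon^{6D}\|f\|\qquad\text{for all }f\in V\;.
\]
For $f\ne0$, the indicators of $\{f(Z)>0\}$ and $\{H_f(Y)>0\}$ differ with probability at most
\[
\P\big(|f(Z)|\le\epsilon^{3D}\|f\|\big)+\P\big(|f(Z)-H_f(Y)|>\epsilon^{3D}\|f\|\big)\;\le\;C\epsilon^3\;,
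\]
by Fact~\ref{fact:CW} and Markov's inequality. For $f=0$ they coincide.

Define $\tilde A\subset\R^d\times\R$ by the formula for $A$, with $H_{P_i(\cdot,t)}(y)$ in place of $P_i(z,t)$. By linearity, these are polynomials in $(y,t)$ of bounded degree. Set
\[
\Psi(y,t)\coloneqq H_w(y)\;\one\{(y,t)\in\tilde A\}\;\one\{|y|\le R,\ |H_w(y)|\le R\}\;.
\]
By hypercontractivity, all moments of $|Y|$ and $H_w(Y)$ are bounded, so the last indicator has a negligible effect on expectations. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:step1}
\sup\nolimits_t\big|G(t)-\E[\Psi(Y,t)]\big|=O(\epsilon^{3/2})\;.
\end{equation}

\medskip\noindent\emph{Step 2: Smoothing.}
Fix an integer $\ell>2d+1+1/\gamma$. Let $K_0(s)$ be $(1-s^2)_+^{\ell+1}$ times a polynomial of degree less than $\ell$, chosen so that $\int s^jK_0(s)\,ds=\one\{j=0\}$ for $0\le j<\ell$. This is possible because the Gram matrix of the monomials is invertible. Then $K(y)\coloneqq\prod_{i\le d}K_0(y_i)$ is semialgebraic, $C^\ell$ and supported in $[-1,1]^d$, and its Fourier transform satisfies $|1-\hat K(\omega)|\le C\min\{1,|\omega|^\ell\}$.

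Let $K_R(y)\coloneqq R^{2d}K(R^2y)$, and let $\varphi$ be the density of $Y$. Fourier inversion and Lemma~\ref{lem:reduction} give
\[
\|\varphi-\varphi*K_R\|_\infty\;\le\;C\int_{|\omega|\le R}\Big|\frac\omega{R^2}\Big|^\ell d\omega+C\kappa^{-d}\sup_{|\omega|\ge R}\big|\E\,e^{\ii\,\omega\cdot q(Z)}\big|\;=\;O(R^{d-\ell})\;.
\]
Since $\int|\Psi(y,t)|\,dy\le CR^{d+1}$, replacing $\varphi$ by $\varphi*K_R$ changes $\E[\Psi(Y,t)]$ by $O(R^{2d+1-\ell})=o(\epsilon)$. Let $C_0$ bound the $L_1$ norms of the partial derivatives of $K$ of orders $0,\ldots,\ell$, and define
\[
J(x,t)\coloneqq\frac1{C_0R}\int K(y-x)\,\Psi(y/R^2,t)\,dy\;.
\]
A change of variables shows that $\int(\varphi*K_R)(y)\Psi(y,t)\,dy=C_0R\,\E[J(R^2Y,t)]$. With \eqref{eq:step1}, this yields, uniformly in $t$,
\begin{equation}\label{eq:step2}
|\Delta_1^rG(t)|\;\le\;C_0R\,\max\nolimits_x|\Delta_1^rJ(x,t)|+o(\epsilon)\;.
\end{equation}

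\medskip\noindent\emph{Step 3: Counting.}
The integrand defining $J$ is semialgebraic, jointly in $y$, $x$, $t$, $R$ and the fixed number of polynomial coefficients that appear in $\Psi$. By Fact~\ref{fact:omin}(a), the functions $J$ along our sequence all belong to one definable family. They satisfy the assumptions of Lemma~\ref{lem:curve} with $\Lambda=R^3+\sqrt d$. Apply that lemma with $\delta=\epsilon/(2C_0R)$. By \eqref{eq:step2}, for small $\epsilon$,
\[
\Leb\{t:|\Delta_1^rG(t)|>\epsilon\}\;\le\;CR^3(R/\epsilon)^{1/r+1/\ell}\;\le\;C\epsilon^{-1/r-6\gamma}\;,
\]
where we used $1/r+1/\ell\le2$ and $1/\ell\le\gamma$. This contradicts the failure of \eqref{eq:weak} along the sequence. \qed

\subsection{Proof of Lemma~\ref{lem:holder}}

The density of $\zeta^2$ is at most $(2\pi x)^{-1/2}$ for $x>0$, so $|F_{\zeta^2}(x)-F_{\zeta^2}(y)|\le|x-y|^{1/2}$. The first claim follows by coupling $S$ and $S'$ and using Jensen's inequality.

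For the second, write $\sum_i\xi_i^2=\zeta^2+W$, where $W\sim\chi^2_{n-1}$ is independent of $(\zeta,S_n)$. By \eqref{eq:stats},
\[
1+\sqrt{n(n-1)}\,u_n(X)=S_n+(1-W/n)+(1-1/n)\,\zeta^2\;.
\]
Since $xF'_{\zeta^2}(x)$ is bounded, replacing the last term by $\zeta^2$ changes the distribution function by $O(1/n)$. Since $\E|1-W/n|\le\sqrt{2/n}$, the first claim shows that removing the middle term then changes it by $O(n^{-1/4})$. \qed

\subsection{Proof of Lemma~\ref{lem:rough}}

Write $F_0\coloneqq F_{\zeta^m}$. It vanishes on $(-\infty,0]$, and on $(0,\infty)$ its derivative is a constant multiple of $x^{1/m-1}\exp(-x^{2/m}/2)$. Hence
\[
F_0(x)\ge c_1x^{1/m}\quad(0\le x\le1)
\qquad\text{and}\qquad
|F_0^{(r)}(x)|\le C_1x^{1/m-r}\quad(x>0)\;,
\]
with constants that depend only on $m$ and $r$. Let $t_j\coloneqq a_n(j-\lambda_n)$ and $p_j\coloneqq\P(S_n=t_j)$, so that $F_{S_n+\zeta^m}(t)=\sum_jp_jF_0(t-t_j)$. The variance of $\sum_iB_i$ is asymptotic to $\lambda_n\to\infty$. By the de Moivre--Laplace local limit theorem, for large $n$,
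\[
p_j\le\lambda_n^{-1/2}\ \text{ for all }j\;,
\qquad\text{and}\qquad
p_j\ge\tfrac15\lambda_n^{-1/2}\ \text{ if }|j-\lambda_n|\le\sqrt{\lambda_n}\;.
\]

Let $h=\theta a_n$ with $\theta\le1/(2r)$. Take $j$ with $|j-\lambda_n|\le\sqrt{\lambda_n}$, and $t$ with $t+rh-t_j\in[h/2,h]$. Of the points $t,t+h,\ldots,t+rh$, only the last lies to the right of $t_j$, so
\[
\Delta_h^rF_0(t-t_j)\ge c_1(h/2)^{1/m}\;.
\]
All these points lie to the left of $t_{j+1}$, so atoms with larger index contribute nothing. For $i\ge1$, they all lie at least $ia_n/2$ to the right of $t_{j-i}$, so
\[
|\Delta_h^rF_0(t-t_{j-i})|\le C_1h^r(ia_n/2)^{1/m-r}\;.
\]
These bounds are summable in $i$, because $r-1/m\ge3/2$. Therefore
\[
\Delta_h^rF_{S_n+\zeta^m}(t)\;\ge\;\big(c_2\,\theta^{1/m}-C_2\,\theta^r\big)\,a_n^{1/m}\lambda_n^{-1/2}\;,
\]
and the bracket is positive for small $\theta=\theta(m,r)$. The admissible $t$ form at least $\sqrt{\lambda_n}$ disjoint intervals of length $h/2$. \qed

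\subsection{Proof of Lemma~\ref{lem:reduction}}

Let $\cL=\sum_i(\partial_i^2-z_i\partial_i)$ be the Ornstein--Uhlenbeck operator, which acts on $\cH_j$ as multiplication by $-j$. Hypercontractivity and the identity $2\,\nabla f\cdot\nabla g=\cL(fg)-f\cL g-g\cL f$ show that, for polynomials of bounded degree,
\begin{equation}\label{eq:algebra}
\|fg\|\le C\|f\|\|g\|\;,\qquad\|\cL f\|\le C\|f\|\;,\qquad\|\nabla f\cdot\nabla g\|\le C\|f\|\|g\|\;,
\end{equation}
where $C$ depends only on the degrees.

Put $\rho\coloneqq\epsilon^{\gamma/(9D)}$. Call an $\epsilon$-dependent subspace $V\subset\cH_j$ \emph{regular} if
\[
\P\big(|\nabla(\phi+g)(Z)|<\rho\big)\ \text{ is negligible}
\]
for every choice of $\phi\in V$ with $\|\phi\|=1$ and of a moderate polynomial $g$ of degree less than $j$. Regularity is inherited by subsequences. Every subspace of $\cH_1$ is regular, since there $|\nabla(\phi+g)|=1$. Call a polynomial \emph{$j$-reducible} if it is a sum of a fixed number of products of two moderate polynomials of degree less than $j$. This includes all moderate polynomials of degree less than $j$, and is preserved by linear combinations with moderate coefficients.

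\medskip\noindent\emph{Step 1: Irregular subspaces.}
We show that if $V\subset\cH_j$ is not regular, then along a subsequence there are $\phi\in V$ and $e\in\cH_j$ such that
\begin{equation}\label{eq:irregular}
\|\phi\|=1\;,\qquad\|e\|=O(\rho^{1/2})\;,\qquad\phi-e\ \text{ is $j$-reducible}\;.
\end{equation}
Indeed, along a subsequence, there are $\phi$ and $g$ as above for which the probability exceeds a fixed power of $\epsilon$. Fix $L>0$ with $\|\phi+g\|\le\rho^{-L}$. Apply Fact~\ref{fact:Kane} with
\[
f=\rho^L(\phi+g)\;,\qquad x=\rho^{L+1}\;,\qquad c=1/(2L+2)\;.
\]
Rescaling within each pair, we may take all $g_i,g_i'$ to be moderate. Then $e\coloneqq\phi-\rho^{-L}\pi_j(\sum_ig_ig_i')$ has norm $O(\rho^{-L}x^{1-c})=O(\rho^{1/2})$. The sum $\sum_ig_ig_i'$ is moderate and has degree at most $j$, so it differs from its projection onto $\cH_j$ by a moderate polynomial of degree less than $j$. This proves \eqref{eq:irregular}.

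\medskip\noindent\emph{Step 2: The top degree.}
Suppose the $f_i$ have degree at most $j$ and norm at most $1$. Along a given subsequence, call a list $\phi_1,\ldots,\phi_s\in\cH_j$ of fixed length \emph{admissible} if $\|\phi_l\|=O(1)$ for all $l$, and each $f_i$ is the sum of
\begin{itemize}[itemsep=0pt]
\item a linear combination of the $\phi_l$ with coefficients $O(1)$,
\item a $j$-reducible polynomial, and
\item a remainder of norm $O(\epsilon^\beta)$.
\end{itemize}
The list $(\pi_jf_i)$ is admissible. We show that, along some subsequence, there is an admissible list with regular span.

Choose a subsequence and an admissible list for which $s$ is as small as possible. If $s=0$, we are done. Otherwise, every admissible list of length $s$, along any subsequence, satisfies
\begin{equation}\label{eq:floor}
\prod\nolimits_{l\le s}\|\phi_l\|\ge\epsilon^{\beta s}\qquad\text{for all small }\epsilon\;.
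\end{equation}
If not, one member would have norm less than $\epsilon^\beta$ along a further subsequence, and could be deleted.

Put $\tau\coloneqq\rho^{1/(2s+2)}$. We claim that if the span is not regular, then along a subsequence there is an admissible list of length $s$ whose product of norms is $O(\tau)$ times the old one.

First apply an orthogonal $s\times s$ matrix to the list so that its Gram matrix becomes diagonal. This preserves the span and admissibility. By Hadamard's inequality, it does not increase the product of norms. Now take $\phi$ and $e$ as in \eqref{eq:irregular}, and write $\phi=\sum_l\alpha_l\phi_l/\|\phi_l\|$ with $\sum_l\alpha_l^2=1$. The largest $|\alpha_l|$ exceeds $\tau$ for small $\epsilon$. Hence one of the $s$ intervals $(\tau^{k+1},\tau^k]$, $1\le k\le s$, contains none of the $|\alpha_l|$. For this $k$, let
\[
I\coloneqq\{l:|\alpha_l|>\tau^k\}\;,\qquad\mu_l\coloneqq\alpha_l/\|\phi_l\|\;,\qquad e'\coloneqq e-\sum\nolimits_{l\notin I}\mu_l\phi_l\;.
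\]
Then $I\ne\emptyset$, and $\|e'\|=O(\tau^{k+1})$ because $\rho^{1/2}=\tau^{s+1}$. Let $l_*$ maximise $|\mu_l|$ over $I$, and pass to a subsequence on which $k$, $I$ and $l_*$ are fixed. We have
\[
\phi_{l_*}=\frac{e'}{\mu_{l_*}}-\sum_{l\in I\setminus\{l_*\}}\frac{\mu_l}{\mu_{l_*}}\,\phi_l+\frac{\phi-e}{\mu_{l_*}}\;,
\qquad\frac1{|\mu_{l_*}|}\le\tau^{-k}\|\phi_{l_*}\|\;.
\]
The coefficients in the sum have modulus at most $1$, and the last term is $j$-reducible. Replacing $\phi_{l_*}$ by $e'/\mu_{l_*}$ therefore gives an admissible list. The new member has norm $O(\tau)\|\phi_{l_*}\|$, which proves the claim.

The product of norms is initially $O(1)$, and $\tau$ is a fixed positive power of $\epsilon$. By \eqref{eq:floor}, the replacement can be made only finitely often. When it stops, the span is regular.

\medskip\noindent\emph{Step 3: Induction on the degree.}
We prove the following by induction on $j$. Given a fixed number of moderate polynomials of degree at most $j$, and any fixed $\beta>0$, there are, along a subsequence, regular subspaces $V_1\subset\cH_1,\ldots,V_j\subset\cH_j$ of fixed dimensions such that each given polynomial is within $O(\epsilon^\beta)$ in norm of some $H(q)$. Here $q$ lists orthonormal bases of $V_1,\ldots,V_j$, and $H$ has bounded degree and moderate coefficients.

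The case $j=0$ is trivial. For $j\ge1$, we may multiply the polynomials by a fixed power of $\epsilon$ and increase $\beta$, so that their norms are at most $1$. Step 2 provides $V_j$. Apply the induction hypothesis to all factors in the $j$-reducible terms, with an exponent $\beta'$ in place of $\beta$. These factors are moderate. By \eqref{eq:algebra}, their products are approximated within $O(\epsilon^\beta)$ once $\beta'$ is large enough. This completes the induction.

Taking $j=D$ gives $q$ and the $H_i$. If all $V_j$ are zero, we replace $V_1$ by the span of $z_1$, so that $d\ge1$. It remains to bound the characteristic function. For this it suffices to consider an arbitrary $\epsilon$-dependent $\omega\in\R^d$ with $|\omega|\ge\epsilon^{-\gamma}=\rho^{-9D}$. Put $f\coloneqq\omega\cdot q/|\omega|$, so that $\|f\|=1$.

\medskip\noindent\emph{Step 4: The gradient of $f$ is rarely small.}
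Write $f=\sum_{i=1}^Dg_i$ with $g_i\in V_i$, and let $j$ maximise $\rho^{-2j}\|g_j\|$. Splitting the sequence into at most $D$ parts, we may assume that $j$ is fixed. Since $\|g_i\|\le\rho^{2(i-j)}\|g_j\|$ for all $i$,
\[
\|g_j\|\ge D^{-1/2}\rho^{2D-2}\qquad\text{and}\qquad\Big\|\sum\nolimits_{i>j}g_i\Big\|\le D\rho^2\|g_j\|\;.
\]
By the first bound, $\sum_{i<j}g_i/\|g_j\|$ is moderate. Regularity of $V_j$ thus gives $|\nabla\sum_{i\le j}g_i|\ge\rho\|g_j\|$ outside an event of negligible probability. By the second bound, \eqref{eq:algebra} and hypercontractivity, every moment of $|\nabla\sum_{i>j}g_i|/(\rho^2\|g_j\|)$ is bounded. Hence $|\nabla\sum_{i>j}g_i|\le\rho\|g_j\|/2$ outside an event of negligible probability. For small $\epsilon$ we have $\rho\|g_j\|/2\ge\rho^{2D}$. With $\Gamma\coloneqq|\nabla f|^2$ and $\delta\coloneqq\rho^{4D}$, we conclude that
\begin{equation}\label{eq:gradient}
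\P(\Gamma(Z)<\delta)\ \text{ is negligible}\;.
\end{equation}

\medskip\noindent\emph{Step 5: Integration by parts.}
This is the standard argument of Malliavin calculus. Call a smooth function $\psi$ a \emph{cutoff} if it vanishes on $(-\infty,1/2]$ and it and each of its derivatives are bounded. Then $\tilde\psi(x)\coloneqq\psi(x)/x$ and $\tilde\psi'$ are also cutoffs. We have $\nabla e^{\ii|\omega|f}\cdot\nabla f=\ii|\omega|\,\Gamma e^{\ii|\omega|f}$. Gaussian integration by parts therefore gives, for every polynomial $P$,
\begin{align*}
\E\big[e^{\ii|\omega|f}\psi(\Gamma/\delta)\,P\big]
\;=\;&\frac{\ii}{|\omega|\delta}\,\E\big[e^{\ii|\omega|f}\,\tilde\psi(\Gamma/\delta)\,(P\,\cL f+\nabla f\cdot\nabla P)\big]\\
&+\frac{\ii}{|\omega|\delta^2}\,\E\big[e^{\ii|\omega|f}\,\tilde\psi'(\Gamma/\delta)\,P\;\nabla f\cdot\nabla\Gamma\big]\;.
\end{align*}
Both expectations on the right have the same form as the one on the left. By \eqref{eq:algebra}, their polynomial factors have bounded degree and bounded norm if $P$ does.

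Start from $P=1$ and a fixed cutoff $\psi$ that equals $1$ on $[1,\infty)$, and iterate a fixed number $N$ of times. Since $|\omega|\delta^2\ge\rho^{-D}$,
\[
\big|\E\,e^{\ii\,\omega\cdot q(Z)}\big|\;\le\;C\,\P(\Gamma(Z)<\delta)+O(\rho^{DN})\;.
\]
As $N$ is arbitrary, \eqref{eq:gradient} shows that the left side is negligible. \qed

\subsection{Proof of Lemma~\ref{lem:curve}}

All constants depend only on the family and on $d$, $r$ and $\ell$. We first show that, for each single $x\in\R^d$,
\begin{equation}\label{eq:single}
\Leb\{t:|\Delta_1^rJ(x,t)|>\delta/2\}\le C\delta^{-1/r}\;.
\end{equation}
Let $g\coloneqq J(x,\cdot)$, so that $|g|\le1$. Apply Fact~\ref{fact:omin}(c) to $g$, and then to $|g^{(r)}|$, extended by zero where it is undefined. This gives a non-empty set $E$ of at most $C$ points such that, on each component of $\R\setminus E$, $g$ is $C^r$ and $|g^{(r)}|$ is monotone.

Let $t$ be at distance $s>0$ from $E$. On one of the intervals $[t-s/2,t]$ and $[t,t+s/2]$, we have $|g^{(r)}|\ge|g^{(r)}(t)|$. The $r$-th difference of $g$ with step $s/(2r)$ across this interval has modulus at most $2^r$. The mean value theorem for finite differences thus gives $|g^{(r)}(t)|\le(4r/s)^r$. A second use of the mean value theorem gives $|\Delta_1^rg(t)|\le(8r/s)^r$ whenever $s\ge2r$. The set in \eqref{eq:single} therefore lies within distance $8r(2/\delta)^{1/r}$ of $E$, which proves \eqref{eq:single}.

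We next show that few values of $x$ need to be considered. Let $\mu(t)\coloneqq\max_x|\Delta_1^rJ(x,t)|$. By Fact~\ref{fact:omin}(b), there is a maximiser $x(t)$ with $|x(t)|\le\Lambda$ that is definable jointly in $t$, $\Lambda$ and the parameter of the family. The Landau--Kolmogorov inequality $\|f'\|_\infty\le C_\ell\|f\|_\infty^{1-1/\ell}\|f^{(\ell)}\|_\infty^{1/\ell}$, applied along lines in $\R^d$, gives
\[
\sup\nolimits_x|\nabla_x\Delta_1^rJ(x,t)|\;\le\;C\mu(t)^{1-1/\ell}\;\le\;C\mu(t)\,\delta^{-1/\ell}\qquad\text{if }\mu(t)>\delta\;.
\]
Partition $\R^d$ into a grid of half-open cubes of side $c\,\delta^{1/\ell}$, with $c$ small. If $\mu(t)>\delta$, the centre $x_0$ of the cube containing $x(t)$ then satisfies $|\Delta_1^rJ(x_0,t)|\ge\mu(t)/2>\delta/2$.

By Fact~\ref{fact:omin}(c), $\R$ splits into at most $C$ points and intervals on which every coordinate of $x(t)$ is monotone. On each interval, each coordinate passes each grid level at most once. The map $t\mapsto x(t)$ therefore visits at most $C\Lambda\delta^{-1/\ell}$ cubes. Summing \eqref{eq:single} over their centres proves the lemma. \qed

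\end{document}
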